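\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[A Kantorovich-Rubinstein formula with $n-1$ terms]{A Kantorovich-Rubinstein formula with $n-1$ terms for every $n$-point metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a phylogenetic tree with $n$ vertices, the Kantorovich-Rubinstein (KR) distance between two samples is a sum of $n-1$ absolute differences of means, one for each branch.
This is the formula by which Evans and Matsen identified the KR distance with weighted UniFrac.
We show that every $n$-point metric space has a formula of this kind, with exactly $n-1$ terms, that is accurate to within a factor $O(\log^2 n)$.
Equivalently, its transportation cost space is at Banach-Mazur distance $O(\log^2 n)$ from $\ell_1^{n-1}$.
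For spaces with bounded doubling constant we obtain $O(\log n)$, which is optimal.
We also show that the best factor for a given space lies between $\gamma$ and $O(\gamma^8)$, where $\gamma$ is the value of a linear program describing oblivious routing.
This gives a condition of the kind requested by Dilworth, Kutzarova and Ostrovskii.
\end{abstract}

\maketitle

\section{Introduction}

A sample of sequences from a microbial community can be summarized by a probability distribution on a finite set of reference points, and two samples can be compared by the work needed to move one distribution onto the other.
When the distances between reference points come from a tree, this comparison has a very simple form.
Recombination, horizontal transfer and estimation error all produce distances that fit no tree.
We ask how much of the simple form survives.

Subsection~\ref{SS:tree} recalls the formula for trees and defines the quantity we study.
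Subsection~\ref{SS:earlier} reviews what is known for other metrics, and Subsection~\ref{SS:overview} states our results.

\subsection{Weighted UniFrac as a change of coordinates}
\label{SS:tree}

Let $(X,d)$ be a metric space with $n\ge2$ points.
The Kantorovich-Rubinstein distance $Z(P,Q)$ between probability distributions $P$ and $Q$ on $X$ is the least value of $\E\,d(\xi,\eta)$ over couplings with $\xi\sim P$ and $\eta\sim Q$.
Suppose that $X$ is the vertex set of a rooted tree.
Write $\ell_e$ for the length of a branch $e$ and $\tau(e)$ for the set of vertices below it.
Then
\begin{equation}
\label{eq:tree}
Z(P,Q)=\sum_e \ell_e\,\bigl|P(\tau(e))-Q(\tau(e))\bigr| .
\end{equation}
This is the finitely supported case of the main result of \citet{EM}, who recognized the right side as the weighted UniFrac distance of \citet{Loz}.
Versions of the identity appear in \citet{KT} and \citet{Cha}.

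The sum in \eqref{eq:tree} has $n-1$ terms, which is the dimension of the set of distributions on $X$.
The formula is therefore an invertible change of coordinates.
The difference between two samples is uniquely a combination of $n-1$ elementary movements of mass, and the costs of these movements add.

For a general space, let $b(X)$ be the least $D$ for which there are functions $f_1,\dots,f_{n-1}$ on $X$ with
\begin{equation}
\label{eq:b}
Z(P,Q)\le\sum_{i=1}^{n-1}\left|\int f_i\,dP-\int f_i\,dQ\right|\le D\,Z(P,Q)
\quad\text{for all }P,Q.
\end{equation}
No smaller number of terms is possible.
In the language of normed spaces, $b(X)$ is the Banach-Mazur distance between $\ell_1^{n-1}$ and the transportation cost space (or Lipschitz-free space) of $X$.
Formula \eqref{eq:tree} says that $b(X)=1$ for trees.

\subsection{Distances that do not come from a tree}
\label{SS:earlier}

\citet{God} showed that an exact formula exists only for tree metrics.
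The usual way around this is to average \eqref{eq:tree} over a random tree \citep{Cha,IT,MV}.
By the theorem of \citet{FRT}, the average is accurate to within a factor $O(\log n)$.
This order cannot be improved for the Hamming cube \citep{KN} or the planar grid \citep{GO}, however many terms are allowed.
Averaging gives up the invertibility of \eqref{eq:tree}: it identifies the transportation cost space only with a subspace of a larger $\ell_1$ space.

Less is known about $b(X)$.
\citet[Problem~2.6]{DKO20} asked for a condition on $X$ equivalent to $b(X)$ being small, and showed that $b(X)$ has order $\log n$ for diamond graphs.
For Laakso graphs they proved a logarithmic lower bound but had no polylogarithmic upper bound \citep{DKO21}.
The closest work to ours is that of \citet{MT}.
They characterized the best factor attainable with a special class of triangular coordinate systems, proved $b(X)=O(\log n)$ for Laakso graphs, and bounded $b(X)$ for hyperbolic approximations of doubling spaces.
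For infinite proper spaces, \citet{Gar} showed that a stochastic embedding into a real tree makes the free space isomorphic to $\ell_1$ or $L_1$.
As Medina and Tresch point out, the decomposition argument used there does not apply to finite spaces.
We know of no earlier polylogarithmic bound on $b(X)$ valid for all metric spaces.

\subsection{Overview of results}
\label{SS:overview}

Our first result removes the assumption that the metric comes from a tree.

\begin{theorem}
\label{T:general}
There is an absolute constant $C$ such that $b(X)\le C\log^2 n$ for every metric space $X$ with $n\ge2$ points.
\end{theorem}

Our second result determines when $b(X)$ is bounded.
A \emph{routing} is a linear rule that assigns to each difference $P-Q$ a flow carrying $P$ to $Q$.
Let $\gamma(X)$ be the least $D$ for which some routing always costs at most $D\,Z(P,Q)$.
This is the optimal ratio for $\ell_1$-oblivious routing, and it is the value of a linear program of size polynomial in $n$.

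\begin{theorem}
\label{T:criterion}
There is an absolute constant $C$ such that $\gamma(X)\le b(X)\le C\gamma(X)^8$ for every finite metric space $X$ with at least two points.
\end{theorem}

In particular, suppose that a random tree $T$ on $X$ satisfies $d_T\ge d$ and $\E\,d_T\le s\,d$.
Routing along $T$ and averaging shows that $\gamma(X)\le s$.
Hence $b(X)\le Cs^8$, whatever the number of points.

Finally, say that $X$ has \emph{doubling constant} $\Lambda$ if every ball can be covered by $\Lambda$ balls of half the radius.

\begin{theorem}
\label{T:doubling}
If $X$ has $n\ge2$ points and doubling constant $\Lambda$, then $b(X)\le C_\Lambda\log n$, where $C_\Lambda$ depends only on $\Lambda$.
\end{theorem}

Planar grids show that this order is optimal.
In each proof we first obtain coordinates after adjoining some auxiliary dimensions, and then find room for those dimensions inside the original space.
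Section~\ref{S:coords} sets up this method.
The three theorems are proved in Sections~\ref{S:general}, \ref{S:criterion} and~\ref{S:doubling}, and Section~\ref{S:examples} gives examples.

\section{From routings to coordinates}
\label{S:coords}

Let $E(X)$ be the space of signed measures on $X$ with total mass zero.
A \emph{flow} is a linear combination $c=\sum c_{xy}[x,y]$ of symbols $[x,y]=-[y,x]$, with one term for each unordered pair of points.
Its cost and boundary are
\[
\|c\|=\sum|c_{xy}|\,d(x,y),\qquad \partial c=\sum c_{xy}(\delta_x-\delta_y).
\]
The flows using a given set of $m$ pairs form a space isometric to $\ell_1^m$.
We give $E(X)$ the norm $\|\sigma\|=\min\{\|c\|:\partial c=\sigma\}$, so that $\|P-Q\|=Z(P,Q)$.
A linear map on $E(X)$ has norm at most $D$ as soon as the image of every $\delta_x-\delta_y$ has norm at most $D\,d(x,y)$.
For $Y\subseteq X$, the inclusion of $E(Y)$ in $E(X)$ is an isometry.

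A routing is a linear map $R$ from $E(X)$ to flows with $\partial R=I$, and $\gamma(X)=\min\|R\|$.
The number $b(X)$ is the least $D$ for which a linear map $U:E(X)\to\ell_1^{n-1}$ satisfies $\|\sigma\|\le\|U\sigma\|\le D\|\sigma\|$.

Direct sums carry the sum of the norms.
We write $|\sigma|_1=\sum_x|\sigma(x)|$ and $L=\log_2(n+1)$, and $B(x,r)$ is a closed ball.
Subsets of $X$ are understood to be nonempty.
Until Section~\ref{S:doubling}, $C$ denotes an absolute constant that may change from line to line.

\subsection{Pruning}

We first split off most of the dimensions of $E(X)$ by applying \eqref{eq:tree} to a forest.
The case $k=2$ below is essentially due to \citet{DKO20}.

\begin{lemma}
\label{L:prune}
For each integer $2\le k\le n$ there are a set $Y\subseteq X$ with $|Y|\le n/k$ and a linear bijection $U:E(X)\to E(Y)\oplus\ell_1^{n-|Y|}$ with $\|\sigma\|\le\|U\sigma\|\le13k\|\sigma\|$.
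\end{lemma}

\begin{proof}
Start with the empty graph on $X$, and call a component \emph{small} if it has fewer than $k$ points and \emph{large} otherwise.
Go through the pairs in order of nondecreasing distance.
Add a pair as an edge if it joins two different components, at least one of which is small.
At the end every component is large.

When two small components merge into a large one, call their union a \emph{core block}.
When a small component joins a large one, call it an \emph{attached block}; its parent is the block at the other end of the new edge.
The blocks partition $X$ and have fewer than $2k$ points each.
Every final component is a tree of blocks rooted at a core block.

Now process the attached blocks, children before parents.
Delete the edge from a block to its parent if the block, together with the descendants still joined to it, has at least $k$ points.
Every tree of the resulting forest has at least $k$ points.
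Choose a root in the top block of each tree, and let $Y$ be the set of roots.
Let $c_x$ be the unit flow along the forest from $x$ to its root $p(x)$.
This path visits fewer than $k$ points outside the top block, so it has fewer than $3k$ edges.
All of them were present when the component of $x$ first became large.

Put $U\sigma=\bigl(\sum_x\sigma(x)\delta_{p(x)},\ \sum_x\sigma(x)c_x\bigr)$.
The second entry is a flow on the $n-|Y|$ edges of the forest, and $\sigma$ is the first entry plus the boundary of the second.
This gives the lower bound, and $U$ is a bijection by counting dimensions.

For the upper bound, consider the moment just after a pair $\{x,y\}$ was examined.
If $x$ and $y$ were then in the same small component, we have $p(x)=p(y)$ and $\|c_x-c_y\|\le k\,d(x,y)$.
Otherwise both were in large components.
Then $\|c_x\|$ and $\|c_y\|$ are at most $3k\,d(x,y)$, and $d(p(x),p(y))\le(6k+1)d(x,y)$.
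\end{proof}

\subsection{Absorbing auxiliary dimensions}

\begin{lemma}
\label{L:absorb}
Let $K\ge2$ be an integer and let $D_1,D_2\ge1$.
Suppose that for every $Y\subseteq X$ there are $m\le K|Y|$ and a linear map $A:E(Y)\oplus\ell_1^m\to\ell_1^{m+|Y|-1}$ with
\[
\|\sigma\|+\|v\|\le\|A(\sigma,v)\|\le D_1\|\sigma\|+D_2\|v\|.
\]
Then $b(X)\le C(KD_1+D_2)$.
\end{lemma}

\begin{proof}
Lemma~\ref{L:prune} with $k=2$ maps $E(X)$ onto $E(X')\oplus\ell_1^a$, where $a\ge|X'|$.
If $|X'|=1$ we are done.
If $2\le|X'|<K$, a second application with $k=|X'|$ gives $b(X)\le CK$.

Otherwise, a second application with $k=K$ replaces $E(X')$ by the sum of an $\ell_1$ space and a space $E(Y)$ with $K|Y|\le|X'|\le a$.
Apply $A$ to $E(Y)$ together with $m$ of the coordinates of $\ell_1^a$, leaving all other coordinates alone.
None of the three maps decreases norms.
Their composition takes values in $\ell_1^{n-1}$ and has norm at most $26(13KD_1+D_2)$.
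\end{proof}

\subsection{Shifting along a chain of subsets}

The next argument is modeled on the decomposition method of \citet{Pel}, a finite-dimensional version of which appears in \citet{BDGJN}.
That method shifts along a sum of copies of one space.
We shift along spaces whose dimensions decrease geometrically, so that the process ends and needs little room.

\begin{lemma}
\label{L:shift}
Let $K\ge1$ be an integer and let $D\ge1$.
Suppose that every $Y\subseteq X$ has a routing of norm at most $D$ whose flows all use one set of at most $K|Y|$ pairs in $Y$.
Then $b(X)\le CD(D+K)$.
\end{lemma}

\begin{proof}
Fix $Y$.
Repeated use of Lemma~\ref{L:prune} with $k=2$ gives sets $Y=Y_0\supset\dots\supset Y_J$, with $|Y_{j+1}|\le|Y_j|/2$ and $|Y_J|=1$, and bijections
\[
U_j:E(Y_j)\to E(Y_{j+1})\oplus\ell_1^{|Y_j|-|Y_{j+1}|}.
\]
Put $F=\bigoplus_{j=0}^JE(Y_j)$, noting that $E(Y_J)=0$.
Define
\[
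W:E(Y)\oplus F\to F\oplus\ell_1^{|Y|-1}
\]
as follows.
Given $(\sigma,(\phi_j))$, put $\sigma$ in summand $0$ of $F$, put the first entry of $U_j\phi_j$ in summand $j+1$, and collect the second entries in $\ell_1^{|Y|-1}$.
Each input passes through at most one $U_j$, so $\|w\|\le\|Ww\|\le26\|w\|$.

Take the direct sum of the routings of the sets $Y_j$.
This gives maps $R:F\to\ell_1^m$ and $\partial:\ell_1^m\to F$ with $m\le2K|Y|$, $\|R\|\le D$, $\|\partial\|\le1$ and $\partial R=I$.
For $\sigma\in E(Y)$ and $v\in\ell_1^m$, set
\[
(\psi,u)=W(\sigma,\partial v),\qquad y=R\psi+v-R\partial v,\qquad A_0(\sigma,v)=(y,u).
\]
Then $A_0$ takes values in $\ell_1^{m+|Y|-1}$, and $\|A_0\|\le28D$.

For a lower bound, observe that $\partial y=\psi$ and $v=y-R\partial y+R\partial v$.
Hence
\[
\|\sigma\|+\|\partial v\|\le\|y\|+\|u\|,\qquad \|v\|\le2D\|y\|+D\|\partial v\|,
\]
and so $\|\sigma\|+\|v\|/D\le3\|A_0(\sigma,v)\|$.
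The map $A(\sigma,v)=3A_0(\sigma,Dv)$ therefore satisfies the hypothesis of Lemma~\ref{L:absorb} with $D_1=84D$, $D_2=84D^2$ and $2K$ in place of $K$.
\end{proof}

\section{General metric spaces}
\label{S:general}

We need a routing that is both efficient and sparse.
We use the random radii of \citet{CKR} and \citet{FRT} together with the least-element lists of \citet{Coh}.
The link between these two ideas is due to \citet{Khan}.

Given an ordering of $X$, call $z$ a \emph{record} for $x$ if it is strictly closer to $x$ than every earlier point is.
List the points by distance from $x$, breaking ties arbitrarily.
The $i$th point on this list can be a record only if it comes before the preceding $i-1$ in the ordering.
For a uniformly random ordering these events are independent, with probabilities $1/i$.
The number $N(x)$ of records therefore satisfies $\E\,2^{N(x)}\le\prod_{i=1}^n(1+1/i)=n+1$.
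Summing over $x$, we can fix an ordering for which $N(x)\le2L$ for every $x$.

Let $\theta$ be uniform on $[1,2]$.
For $k\in\mathbb Z$, let $\zeta_k(x)$ be the first point of $B(x,\theta2^k)$ in this ordering.
It is a record for $x$.
It equals $x$ for all small $k$, and equals the first point of $X$ for all large $k$.

Suppose that $\zeta_k(x)\ne\zeta_k(y)$.
The earlier of these two points, say $z$, lies in only one of the two balls.
Thus $\theta2^k$ lies between $d(x,z)$ and $d(y,z)$, in an interval of length at most $d(x,y)$.
There are at most $4L$ possibilities for $z$.
For any interval $I\subseteq[0,\infty)$, the sum $\sum_k2^k\,\mathbb P\{\theta2^k\in I\}$ is the length of $I$.
Hence
\begin{equation}
\label{eq:centers}
\E\sum_k2^k\,\one\{\zeta_k(x)\ne\zeta_k(y)\}\le4L\,d(x,y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:general}]
For each $k$ and each pair $(z,z')$ that occurs as $(\zeta_k(w),\zeta_{k+1}(w))$ for some $w$ and $\theta$, fix one such $w$ and put $c_k(z,z')=[z,w]+[w,z']$.
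This flow has boundary $\delta_z-\delta_{z'}$ and cost at most $6\cdot2^k$, and it vanishes when $z=z'$.
Define
\[
R\sigma=\sum_x\sigma(x)\,\E\sum_kc_k\bigl(\zeta_k(x),\zeta_{k+1}(x)\bigr).
\]
The boundaries telescope, so $R$ is a routing.
It uses only pairs consisting of a point and one of its records, and there are at most $2Ln$ of these.
In $R(\delta_x-\delta_y)$, the terms with index $k$ cancel unless the centers of $x$ and $y$ differ at level $k$ or $k+1$.
So \eqref{eq:centers} gives $\|R\|\le72L$.

The construction applies equally to every subset of $X$.
Lemma~\ref{L:shift}, with $D=72L$ and $K=\lceil2L\rceil$, finishes the proof.
\end{proof}

\section{A criterion that does not involve the number of points}
\label{S:criterion}

Write $\gamma=\gamma(X)\ge1$ and fix a routing $R$ of norm $\gamma$.
This routing may use every pair of points, and it may route between points of a subset by way of points outside it.
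We correct both features using random partitions.

\subsection{Random partitions}

\begin{lemma}
\label{L:partition}
Put $\beta=304\gamma$.
For every $r>0$ there is a random partition of $X$ into cells of diameter at most $r$ that separates any two points $x,y$ with probability at most $\beta\,d(x,y)/r$.
\end{lemma}

\begin{proof}
Let $S\subseteq X$ have diameter at most $\Delta$.
Fix $o\in S$ and put $h=\Delta/8$.
For $x\in S$ write $R(\delta_x-\delta_o)=\sum c^x_{ab}[a,b]$, and define a measure on $X$ by
\[
m_x(a)=\one\{a=o\}+h^{-1}\sum_b|c^x_{ab}|\,d(a,b).
\]
Then $|m_x|_1\le17\gamma$ and $|m_x-m_y|_1\le2\gamma\,d(x,y)/h$.
Moreover $m_x(B(x,h))\ge1$.
This is clear if $o\in B(x,h)$.
Otherwise it follows from the identity
\[
h=f(x)-f(o)=\sum c^x_{ab}\bigl(f(a)-f(b)\bigr),\qquad f=(h-d(x,\cdot))_+,
\]
because $f$ is $1$-Lipschitz and vanishes outside $B(x,h)$.

Multiply $m_x$ by $\min\{1,(2-d(x,\cdot)/h)_+\}$.
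The resulting measures have mass at least $1$, and those for $x$ and $y$ differ by at most $19\gamma\,d(x,y)/h$.
Normalizing gives probability measures $\mu_x$ on $B(x,2h)$ with $|\mu_x-\mu_y|_1\le\beta\,d(x,y)/\Delta$.

As in \citet{KT}, draw independent uniform points $(a,t)$ of $X\times[0,1]$, and label $x$ with the first $a$ for which $t<\mu_x(a)$.
The labels of $x$ and $y$ differ with probability at most $|\mu_x-\mu_y|_1$.
Points with the same label are at distance at most $\Delta/2$.
Starting from $X$, subdivide the cells in this way with $\Delta=2^jr,2^{j-1}r,\dots,2r$, where $j$ is large, and add the separation probabilities.
\end{proof}

The next lemma is a form of the extension theorem of \citet{LN}.
We include the short proof.

\begin{lemma}
\label{L:project}
For every $Y\subseteq X$ there is a linear projection $\Pi:E(X)\to E(Y)$ with $\|\Pi\|\le C\beta$.
\end{lemma}

\begin{proof}
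Take the random partition with $r=2^k$, and assign to each cell a point of $Y$ nearest to it.
Let $\nu_{k,x}$ be the law of the point assigned to the cell of $x$, so that $|\nu_{k,x}-\nu_{k,y}|_1\le2\beta\,d(x,y)/2^k$.
Put $t_x=d(x,Y)$.
Let $\nu_x=\delta_x$ for $x\in Y$, and otherwise let
\[
\nu_x=\sum_k\bigl(1-|k-\log_2t_x|\bigr)_+\,\nu_{k,x}.
\]
This is a probability measure on $Y\cap B(x,3t_x)$.

Suppose that $t_x\ge t_y$.
If $d(x,y)\ge t_x/2$, then $\|\nu_x-\nu_y\|\le13\,d(x,y)$.
If not, then $t_y>t_x/2$ and $|\log_2t_x-\log_2t_y|\le C\,d(x,y)/t_x$.
Hence $|\nu_x-\nu_y|_1\le C\beta\,d(x,y)/t_x$.
The two measures live on a set of diameter at most $7t_x$, so $\|\nu_x-\nu_y\|\le C\beta\,d(x,y)$.
Take $\Pi\sigma=\sum_x\sigma(x)\nu_x$.
\end{proof}

\subsection{A graph with few edges}

Let $\kappa\ge2$ and $r_k=\kappa^k$.
By \emph{nested nets} in $Y$ we mean sets $N_k\supseteq N_{k+1}$, $k\in\mathbb Z$, where $N_k$ is a maximal subset of $Y$ with mutual distances at least $r_k$.
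They can be built greedily, starting from large $k$.
Let $S_k$ be the set of points of $N_k$ that have another point of $N_k$ within distance $10r_k$.
For a point of $S_k\cap N_{k+5}$, such a neighbor lies outside $N_{k+5}$, and different points have different neighbors, since $r_{k+5}>20r_k$.
Therefore
\begin{equation}
\label{eq:nets}
\sum_k|S_k|\le2\sum_k|N_k\setminus N_{k+5}|\le10|Y|.
\end{equation}

It is known that random partitions give sparse graphs that approximate a metric, by placing stars on the cells of logarithmically many partitions \citep{HIS,FN}.
We need to avoid that logarithm.

\begin{lemma}
\label{L:spanner}
Every $Y\subseteq X$ carries a graph with at most $31|Y|$ edges in which any $x,y\in Y$ are joined by a path of length at most $C\beta^2d(x,y)$.
\end{lemma}

\begin{proof}
We first treat a single scale.
Given $S\subseteq X$ and $r>0$, we claim that $3|S|$ edges in $S$ suffice to join all points of $S$ at distance at most $r$ by paths of length at most $145\beta^2r$.

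Restrict to $S$ the random partition with diameter bound $12\beta r$, and choose a representative in each cell.
Let $\mu_x$ be the law of the representative of $x$.
If $d(x,y)\le2r$, then $|\mu_x(A)-\mu_y(A)|\le1/6$ for every set $A$.

Next take the random partition with diameter bound $72\beta^2r$, and write $\mathcal P(x)$ for the cell of $x$ in $S$.
The expectation of $1-\mu_x(\mathcal P(x))$ is at most $1/6$.
Call $x$ \emph{good} if $\mu_x(\mathcal P(x))>2/3$.
By Markov's inequality we can fix a partition for which at least half the points are good.
If $x$ and $y$ are good and $d(x,y)\le2r$, then $\mu_y$ gives mass more than $1/2$ to both $\mathcal P(x)$ and $\mathcal P(y)$, so these cells coincide.

Place a star on each cell.
Join each point that is not good to a good point within distance $r$, if there is one.
These edges number at most $3|S|/2$, and they provide the required path whenever one of the two endpoints is good.
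Recursing on the points that are not good proves the claim.

Now take nested nets in $Y$ with $\kappa=2$.
Join each point of $N_{k-1}\setminus N_k$ to a point of $N_k$ within distance $2^k$.
Every $x\in Y$ then has a path of length at most $2^{k+1}$ to some $x_k\in N_k$.
For each $k$, add the edges given by the claim for $S=S_k$ and $r=5\cdot2^k$.
By \eqref{eq:nets} there are at most $31|Y|$ edges in all.
If $2^{k-1}<d(x,y)\le2^k$, then $d(x_k,y_k)\le5\cdot2^k$.
So $x_k$ and $y_k$ either coincide or are joined by a path of length at most $725\beta^22^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:criterion}]
Let $f_1,\dots,f_{n-1}$ satisfy \eqref{eq:b}, and let $\sigma_1,\dots,\sigma_{n-1}$ be the dual basis of $E(X)$.
Then $\|\sigma_i\|\le1$, so $\sigma_i=\partial c_i$ with $\|c_i\|\le1$.
The map $\sigma\mapsto\sum_i(\int f_i\,d\sigma)\,c_i$ is a routing of norm at most $D$.
Thus $\gamma(X)\le b(X)$.

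For the other inequality, fix $Y\subseteq X$.
By Lemmas~\ref{L:project} and~\ref{L:spanner}, for each pair $\{a,b\}$ in $X$ there is a flow $T[a,b]$ on the graph of Lemma~\ref{L:spanner} with boundary $\Pi(\delta_a-\delta_b)$ and cost at most $C\beta^3d(a,b)$.
Extend $T$ linearly to all flows.
For $\sigma\in E(Y)$ we have $\partial TR\sigma=\Pi\sigma=\sigma$.
So $TR$ restricts to a routing of $Y$ that has norm at most $C\gamma^4$ and uses at most $31|Y|$ pairs.
Lemma~\ref{L:shift} gives $b(X)\le C\gamma^8$.
\end{proof}

\section{Doubling spaces}
\label{S:doubling}

The shift in Lemma~\ref{L:shift} pays for the routing twice.
In a doubling space we can pay only once, by giving explicit coordinates to the flows with zero boundary.
The reason is that passing to a coarser net shrinks a small loop quadratically, as it would an area.
This section is the proof of Theorem~\ref{T:doubling}, and $C$ may now depend on $\Lambda$.

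\subsection{Generators and relations}

Fix $Y\subseteq X$ and take nested nets in $Y$, where $\kappa\ge16$ is a power of $2$ to be chosen.
For $x\in Y$, let $\mu_k(x)$ be the probability measure on $N_k$ whose mass at $z$ is proportional to
\[
\bigl(d(x,N_k)+r_k-d(x,z)\bigr)_+ .
\]
It is supported in $B(x,2r_k)$, and $\mu_k(z)=\delta_z$ for $z\in N_k$.
The displayed weights are $2$-Lipschitz in $x$, their sum is at least $r_k$, and the number that are nonzero is bounded in terms of $\Lambda$.
Hence $|\mu_k(x)-\mu_k(y)|_1\le C_0\,d(x,y)/r_k$, with $C_0$ depending only on $\Lambda$.

For a measure $\sigma$ on $N_k$, put $M\sigma=\sum_z\sigma(z)\mu_{k+1}(z)$, regarded as a measure on $N_{k+1}$.
Suppose that $\sigma$ has total mass zero and support of diameter at most $30r_k$.
Then the same holds for $M\sigma$ at level $k+1$, and $|M\sigma|_1\le(30C_0/\kappa)|\sigma|_1$.
Choosing $\kappa\ge2(30C_0)^2$, we obtain
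\begin{equation}
\label{eq:decay}
|M^t\sigma|_1\le(2\kappa)^{-t/2}|\sigma|_1,\qquad t\ge0.
\end{equation}

We introduce two weighted $\ell_1$ spaces at each level $k$, in which every basis vector has norm $r_k$.
\begin{itemize}
\item The space $G_k$ has a basis vector $g_z$ for each $z\in N_k\setminus N_{k+1}$, with $\partial g_z=\delta_z-\mu_{k+1}(z)$.
For $\sigma$ on $N_k$ put $g_k(\sigma)=\sum_{z\in N_k\setminus N_{k+1}}\sigma(z)g_z$, so that $\partial g_k(\sigma)=\sigma-M\sigma$.
\item The space $H_k$ has a basis vector $[a,b]_k=-[b,a]_k$ for each pair in $N_k$ with $0<d(a,b)\le10r_k$, with $\partial[a,b]_k=\delta_a-\delta_b$.
We extend the bracket bilinearly to measures and set $M[a,b]_k=[\mu_{k+1}(a),\mu_{k+1}(b)]_{k+1}$.
This lies in $H_{k+1}$, and $\partial M=M\partial$.
\end{itemize}
Let $G=\bigoplus G_k$, $H=\bigoplus H_k$ and $V=G\oplus H$.
The map $\partial:V\to E(Y)$ has norm at most $C$.
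Its restriction to $G$ is triangular and is a bijection onto $E(Y)$.
By \eqref{eq:nets} and the doubling property, $\dim H\le C|Y|$.

Define $q:H\to V$ by
\[
q\alpha=\alpha-M\alpha-g_k(\partial\alpha),\qquad\alpha\in H_k.
\]
Then $\|q\|\le C$ and $\partial q=0$.
Looking at the lowest nonzero level shows that $q$ is injective.
By counting dimensions, it is a bijection onto $\ker\partial$.

\begin{lemma}
\label{L:loop}
Let $c\in G_k\oplus H_k\oplus H_{k+1}$ satisfy $\partial c=0$, and suppose that all pairs occurring in $c$ lie in a ball of radius $10r_{k+1}$.
Then $\|q^{-1}c\|\le C\|c\|$.
\end{lemma}

\begin{proof}
Let $\alpha_0$ be the $H_k$ component of $c$, and put $\alpha=c-q\alpha_0\in G_k\oplus H_{k+1}$.
Evaluating $\partial\alpha=0$ at the points of $N_k\setminus N_{k+1}$ shows that the $G_k$ component vanishes.
Thus $\alpha=\sum\alpha_{ab}[a,b]_{k+1}$, and the points occurring in this sum form a set of diameter at most $24r_{k+1}$.

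If $\alpha\ne0$, let $w$ be one of these points.
Since $\partial\alpha=0$, we have the identity of antisymmetric arrays
\[
\alpha=\sum\alpha_{ab}\,[\delta_a-\delta_w,\ \delta_b-\delta_w]_{k+1}.
\]
Applying \eqref{eq:decay} to both entries of each bracket gives
\[
\|M^t\alpha\|\le4\kappa^t(2\kappa)^{-t}\|\alpha\|=4\cdot2^{-t}\|\alpha\|.
\]
Also $qM^t\alpha=M^t\alpha-M^{t+1}\alpha$, and $M^t\alpha=0$ for large $t$.
Hence $q^{-1}c=\alpha_0+\sum_{t\ge0}M^t\alpha$, which has norm at most $C\|c\|$.
\end{proof}

\subsection{The change of coordinates}

Apply the construction of Section~\ref{S:general} to $Y$.
Let $z_k(x)$ be the point of $N_k$ nearest to $\zeta_{k\log_2\kappa}(x)$, with ties broken by a fixed ordering.
Then $d(x,z_k(x))\le3r_k$, and \eqref{eq:centers} gives
\begin{equation}
\label{eq:netcenters}
\E\sum_kr_k\,\one\{z_k(x)\ne z_k(y)\}\le4L\,d(x,y).
\end{equation}
For $z\in N_k$ and $z'\in N_{k+1}$ with $d(z,z')\le4r_{k+1}$, put
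\[
e_k(z,z')=g_k(\delta_z)+[\mu_{k+1}(z),\delta_{z'}]_{k+1}\in V.
\]
This has boundary $\delta_z-\delta_{z'}$ and norm at most $Cr_k$.
Define
\[
p_k(x)=e_k\bigl(z_k(x),z_{k+1}(x)\bigr),\qquad R\sigma=\sum_x\sigma(x)\,\E\sum_kp_k(x).
\]
Only finitely many terms are nonzero.
We have $\partial R=I$ on $E(Y)$, and $\|R\|\le CL$ by \eqref{eq:netcenters}.

We claim that
\begin{equation}
\label{eq:fill}
\|q^{-1}(v-R\partial v)\|\le CL\|v\|,\qquad v\in V.
\end{equation}
It suffices to check basis vectors.
For $a\in N_j\setminus N_{j+1}$, antisymmetry shows that $g_a$ is the average of $e_j(a,b)$ over $b\sim\mu_{j+1}(a)$.
So it is enough to bound the left side by $CLr_j$ when $v$ is $[a,b]_j$ or one of these $e_j(a,b)$.
In both cases $a,b\in N_j$, $d(a,b)\le2r_{j+1}$ and $\partial v=\delta_a-\delta_b$.

Define $\alpha_k\in H_k$ by
\[
\alpha_k=
\begin{cases}
[z_k(a),a]_k-[z_k(b),b]_k,&k\le j,\\
[z_k(a),z_k(b)]_k,&k>j,
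\end{cases}
\]
and put
\[
c_k=p_k(a)-p_k(b)-\alpha_k+\alpha_{k+1}-\one\{k=j\}\,v.
\]
Each $c_k$ has boundary zero.
Since $\alpha_k=0$ when $|k|$ is large, $\E\sum_kc_k=R\partial v-v$.

For $k\ge j$, the element $c_k$ has norm at most $Cr_k$ and satisfies the hypothesis of Lemma~\ref{L:loop} with a ball centered at $a$.
For $k<j$ it is the difference of two such elements, one centered at $a$ and one at $b$.
Thus $\|q^{-1}c_k\|\le Cr_k$ for every $k$.
The levels $k\le j$ contribute at most $Cr_j$ in total.
For $k>j$, the element $c_k$ vanishes unless the centers of $a$ and $b$ differ at level $k$ or $k+1$.
By \eqref{eq:netcenters}, these levels contribute at most $CLr_j$ in expectation.
This proves \eqref{eq:fill}.

Finally, consider the map
\[
A:E(Y)\oplus H\to V,\qquad A(\sigma,\alpha)=R\sigma+L\,q\alpha.
\]
It has norm at most $CL$.
Its inverse is $v\mapsto\bigl(\partial v,\ L^{-1}q^{-1}(v-R\partial v)\bigr)$, which has norm at most $C$ by \eqref{eq:fill}.
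Both $H$ and $V$ are $\ell_1$ spaces.
A constant multiple of $A$ therefore satisfies the hypothesis of Lemma~\ref{L:absorb} with $K\le C$ and $D_1,D_2\le CL$.
Hence $b(X)\le CL$, which proves Theorem~\ref{T:doubling}.
\qed

\section{Examples}
\label{S:examples}

Fix a dimension $p\ge2$.
Subsets of $\mathbb R^p$ have doubling constant bounded in terms of $p$, so Theorem~\ref{T:doubling} applies to them.
\citet[Theorem~1.1]{GO} proved that every embedding into $L_1$ of the transportation cost space of a square grid with $n$ points has distortion at least a constant times $\log n$.
Since \eqref{eq:b} is such an embedding, the largest value of $b(X)$ over $n$-point subsets of $\mathbb R^p$ has order exactly $\log n$.
Laakso graphs are also uniformly doubling, so Theorem~\ref{T:doubling} contains the $O(\log n)$ bound of \citet{MT} for that family.

Weighted outerplanar graphs include the phylogenetic networks whose cycles are pairwise disjoint.
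Their metrics are approximated by random dominating trees to within an absolute constant \citep{GNRS}.
By Theorem~\ref{T:criterion}, all of them satisfy \eqref{eq:b} with an absolute constant $D$.

\section{Discussion}

The number of terms in a formula obtained by averaging trees can be reduced by general methods.
The theorem of \citet{Tal} on subspaces of $L_1$ brings it down to $O(n\log n)$ at the cost of a constant factor, but it does not give an invertible map.

A routing of norm $\gamma$ exhibits $E(X)$ as a complemented subspace of an $\ell_1$ space.
Whether such a subspace must be close to the $\ell_1$ space of its own dimension is, after duality, the classical finite-dimensional $P_\lambda$ problem.
Theorem~\ref{T:criterion} answers it positively for transportation cost spaces.
The proof uses the metric in Lemma~\ref{L:prune} and throughout Section~\ref{S:criterion}, and says nothing about general normed spaces.

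\section{Conclusion}

The tree formula for the KR distance supplies one coordinate for each degree of freedom.
We have shown that such coordinates exist on every finite metric space with a polylogarithmic loss, and that the loss is bounded exactly when there is a routing of bounded norm.

Some features of the tree case are not recovered.
Our functions $f_i$ need not be multiples of indicator functions, and we do not claim that \eqref{eq:b} can be evaluated in linear time.
We have not optimized the exponent $8$ in Theorem~\ref{T:criterion}.
The largest value of $b(X)$ over all $n$-point spaces lies between constant multiples of $\log n$ and $\log^2n$, and we leave its exact order open.

\end{document}
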